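# Efficient and Minimax Robust Wavelet-Moment Estimation for Time Series and Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Robust Generalized Method of Wavelet Moments is known to be asymptotically normal on clean data, provided that the wavelet variances identify the model. We show that, with a larger bank of filters and a suitable weighting matrix, it needs no such assumption and is optimal among all estimators. The setting is that of Gaussian lattice fields of any dimension, which may have long memory or be only intrinsically stationary. The estimator attains the Cramér–Rao bound when $o(\sqrt N)$ of the $N$ observations are replaced arbitrarily. For stationary and latent models it attains the minimax error, with the exact first-order constant, for any number $o(N)$ of replacements. We also find a transition at the boundary of stationarity. A fixed fraction of outliers rules out consistency in stationary models, whereas a small fixed fraction still allows the variance of a latent random walk to be estimated consistently.

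**Keywords and phrases:** Wavelet Variance, Replacement Outliers, Asymptotic Efficiency, Long Memory, Intrinsic Random Fields.

## 1. Introduction

Guerrier and Molinari (2016a) estimate the parameter of a time series or random field by matching robust estimates of the Wavelet Variance (WV) to their values under the model. Their main result, Propositions 2.1 and 2.2 of that paper, says that this Robust Generalized Method of Wavelet Moments (RGMWM) is consistent and asymptotically normal with a sandwich covariance. Guerrier et al. (2022) developed the time series case under functional dependence conditions. Both papers assume that the WV identifies the parameter and derive the limit law for clean data. In both, robustness means that the influence function is bounded. Neither establishes how the variance or the bias compares with the best possible. Other related work is reviewed in Appendix A.

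This paper settles that comparison for Gaussian fields. We keep the minimum distance form of the RGMWM, but let its moments range over all rational filters and tuning constants. Identifiability by the moments then follows from identifiability of the model. The limiting covariance becomes the inverse Fisher information, and remains so under $o(\sqrt N)$ outliers. With more outliers, the error matches a lower bound that holds for every estimator. No mixing assumption is made, so long memory and random walk components are covered. For the latter we prove that the usual bias, proportional to the fraction of outliers, can be avoided.

Section 2 defines the estimator and states the results. Section 3 applies them to time series and spatial models, including two that the usual wavelet variances cannot identify. Section 4 concludes, and the proofs are in Appendix B.

## 2. Optimal Robust GMWM for Random Fields

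The data are indexed by $\mathcal K=\{1,\dots,K\}^d$, and $N=K^d$. Fix an integer $q\ge0$ and let $\mathcal P$ be the polynomials of total degree less than $q$, with $\mathcal P=\{0\}$ if $q=0$. A *filter* is a finitely supported real array $h$ on $\mathbb Z^d$ that is orthogonal to $\mathcal P$. We write $\hat h(\lambda)=\sum_th_te^{it\cdot\lambda}$. Integrals in $\lambda$, and the $L^2$ norm $\|\cdot\|$, refer to the uniform probability on the torus $[-\pi,\pi]^d$.

A *clean sample* with parameter $\theta$ is a random vector $X\in\mathbb R^{\mathcal K}$ whose filtered values $h\cdot X$ are jointly centred Gaussian with variances $\int|\hat h|^2f_\theta$. Its component in $\mathcal P$ is unrestricted and may be random. A *$k$-contaminated sample* is any random vector $Y$ that differs from a clean sample at no more than $k$ sites. These sites and their new values may depend on all of $X$.

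We use the following conditions.

**(C1)** The set $\Theta\subset\mathbb R^p$ is compact and contains $\theta_0$ in its interior.

**(C2)** On a neighbourhood of $\Theta$ we have $f_\theta(\lambda)=g_\theta(\lambda)|\lambda|^{-2\alpha(\theta)}$. Here $\alpha$ is continuously differentiable with $0\le\alpha\le q$, the function $g_\theta$ is positive and even, and $g_\theta$ and $\nabla_\theta g_\theta$ are continuous in $(\theta,\lambda)$.

**(C3)** On $\Theta$, the map $\theta\mapsto f_\theta$ is one-to-one and $I(\theta)=\frac12\int\nabla\log f_\theta\,\nabla\log f_\theta^T$ is non-singular.

Condition **(C2)** covers short memory ($\alpha=0$), stationary long memory ($0<\alpha<d/2$) and intrinsically stationary fields ($\alpha\ge d/2$). Condition **(C3)** concerns the model alone and involves no wavelets.

List all pairs $(h_j,c_j)$, $j\ge1$, formed by a non-zero filter with rational entries and a positive rational tuning constant. Put $\nu_j^2(\theta)=\int|\hat h_j|^2f_\theta$. Given $J$, let $\mathcal K_J$ be the set of $t$ for which all coefficients $W_{j,t}=h_j\cdot Y_{t+\cdot}$, $j\le J$, can be computed, and let $N_J=|\mathcal K_J|$. With the biweight loss $\chi(x)=1-(1-x^2)_+^3$ and $Z\sim\mathcal N(0,1)$, define

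$$a_j=E\chi(Z/c_j),\qquad \hat\nu_j=\inf\Big\{\nu>0:\frac1{N_J}\sum_{t\in\mathcal K_J}\chi\Big(\frac{W_{j,t}}{c_j\nu}\Big)\le a_j\Big\}.$$

Writing $\hat{\boldsymbol\nu}=[\hat\nu_j^2]_{j\le J}$ and $\boldsymbol\nu(\theta)=[\nu_j^2(\theta)]_{j\le J}$, the RGMWM estimator is

$$\hat\theta=\operatorname*{argmin}_{\theta\in\Theta}\,(\hat{\boldsymbol\nu}-\boldsymbol\nu(\theta))^T\hat\Omega\,(\hat{\boldsymbol\nu}-\boldsymbol\nu(\theta)).\tag{2.1}$$

To describe the best possible error, call a function *invariant* if adding an element of $\mathcal P$ to its argument does not change it. Let $\Psi$ be the class of bounded, continuous, even, invariant functions of finitely many coordinates. Let $\operatorname{osc}_t\psi$ be the supremum of the changes in $\psi$ caused by modifying coordinate $t$ alone, and set

$$\gamma_\theta(\psi)=\nabla_\theta E_\theta\psi,\qquad \sigma_\theta^2(\psi)=\limsup_{N\to\infty}\frac1N\operatorname{Var}_\theta\sum_{t\in\mathcal K}\psi(X_{t+\cdot}),\qquad b(\psi)=\sum_t\operatorname{osc}_t\psi .$$

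In the variance, $X$ is the clean field on $\mathbb Z^d$. For $z,r\ge0$ and the $i$th unit vector $\mathbf e_i$, define

$$R_i(\theta;z,r)=\inf\{z\sigma_\theta(\psi)+rb(\psi):\psi\in\Psi,\ \gamma_\theta(\psi)=\mathbf e_i\}.\tag{2.2}$$

Fix a normal quantile $z>0$ and integers $k_N=o(N)$ that bound the number of outliers. Put

$$\eta_N=\frac z{\sqrt N}+\frac{k_N}N,\qquad r_N=\frac{k_N}{N\eta_N},\qquad e_{N,i}=R_i\Big(\theta_0;\frac z{\sqrt N},\frac{k_N}N\Big).$$

We now choose $\hat\Omega$. The influence function of $\hat\nu_j^2$ is

$$\varphi_{j,\theta}(x)=\frac{2\nu_j^2(\theta)}{a_j'}\Big\{\chi\Big(\frac{h_j\cdot x}{c_j\nu_j(\theta)}\Big)-a_j\Big\},\qquad a_j'=E[(Z/c_j)\chi'(Z/c_j)]>0 .$$

Let $V(\theta)$ be the long-run covariance of $\varphi_\theta=[\varphi_{j,\theta}]_{j\le J}$, and let $D(\theta)$ be the Jacobian of $\boldsymbol\nu(\theta)$. Lemma B.3 gives a $J_0$ such that, for $J\ge J_0$, the map $\boldsymbol\nu$ is one-to-one and $D$ has rank $p$ on $\Theta$. For $r\in[0,1]$, let the $i$th row of $B=B_J(\theta,r)$ solve the strictly convex problem

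$$\min_{\beta:\ D(\theta)^T\beta=\mathbf e_i}\ (1-r)\{\beta^TV(\theta)\beta\}^{1/2}+r\,b(\beta^T\varphi_\theta)+|\beta|^2/J .\tag{2.3}$$

We take

$$\hat\Omega=B^TB+(\mathrm{Id}-DB)^T(\mathrm{Id}-DB),\tag{2.4}$$

evaluated at $(\tilde\theta,r_N)$. The pilot $\tilde\theta$ is (2.1) with $J_0$ moments and identity weights.

**Proposition 2.1.** *Assume (C1) to (C3). There is a sequence $\bar J_N\to\infty$, not depending on $\theta_0$, such that the following holds whenever $J=J_N\to\infty$ and $J_N\le\bar J_N$. For all $\theta_N\to\theta_0$ and all $k_N$-contaminated samples with parameter $\theta_N$,*

$$\hat\theta-\theta_N=N^{-1/2}Z_N+U_N,\qquad |U_{N,i}|\le b_{N,i}\,k_N/N+o_p(\eta_N).$$

*Here $Z_N$ depends only on the clean sample, and the Lévy–Prokhorov distance between its law and $\mathcal N(0,\Sigma_N)$ tends to zero. The quantities $\Sigma_N=BVB^T$ and $b_{N,i}=b((B\varphi)_i)$, evaluated at $(\theta_N,r_N)$, satisfy*

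$$z(\Sigma_{N,ii}/N)^{1/2}+b_{N,i}\,k_N/N\le e_{N,i}+o(\eta_N).\tag{2.5}$$

*In particular, for every $i$, every $\delta>0$ and either sign,*

$$\limsup_N P\{\pm(\hat\theta_i-\theta_{N,i})>e_{N,i}+\delta\eta_N\}\le\Phi(-z).$$

The next result shows that no estimator does better. When the field is non-stationary and $k_N/\sqrt N$ is unbounded, it uses the following latent structure.

**(C4)** The exponent $\alpha>0$ is constant and $f_\theta=\theta_1f_*+s_\theta$, with $\theta_1>0$ on $\Theta$. The function $|\lambda|^{2\alpha}f_*$ is fixed, positive, even and continuous, and $s_\theta$ and $\nabla_\theta s_\theta$ are continuous in $(\theta,\lambda)$.

**Proposition 2.2.** *Assume (C1) to (C3). Assume also that $k_N=O(\sqrt N)$, or that $\alpha(\theta_0)<d/2$, or that (C4) holds. Let $\check\theta_N$ be any estimators of the $i$th coordinate, and let $\varrho_N$ be numbers such that*

$$\limsup_N P\{\pm(\check\theta_N-\theta_{N,i})>\varrho_N\}\le\Phi(-z)$$

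*for either sign, all $\theta_N=\theta_0+O(\eta_N)$ and all $k_N$-contaminated samples with parameter $\theta_N$. Then $\varrho_N\ge e_{N,i}-o(\eta_N)$.*

A single RGMWM estimator is therefore minimax to first order for all coordinates at once. With few outliers the result becomes explicit.

**Corollary 2.1.** *Assume (C1) to (C3). If $k_N=o(\sqrt N)$, the estimator of Proposition 2.1 satisfies*

$$\sqrt N(\hat\theta-\theta_N)\xrightarrow{\mathcal D}\mathcal N\big(0,I(\theta_0)^{-1}\big)$$

*for all $\theta_N\to\theta_0$ and all $k_N$-contaminated samples. If $k_N/\sqrt N$ does not tend to zero, no estimator has this property.*

When $k_N/\sqrt N\to\infty$ we have $e_{N,i}=\{R_i(\theta_0;0,1)+o(1)\}k_N/N$. The last result shows that this constant can vanish, but only for non-stationary fields.

**Proposition 2.3.** *Assume (C1) to (C3).*

*(i) Let $\alpha(\theta_0)<d/2$. Then $R_i(\theta_0;0,1)>0$ for every $i$. For each $\epsilon>0$, no estimator of $\theta_i$ is consistent for all $\theta$ near $\theta_0$ and all $\lfloor\epsilon N\rfloor$-contaminated samples.*

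*(ii) Let (C4) hold with $\alpha>d/2$. Then $R_1(\theta_0;0,1)=0$, so the RGMWM estimates $\theta_1$ with error $o_p(k_N/N)$ when $k_N/\sqrt N\to\infty$. Moreover, there are $\epsilon=\epsilon(d,q)>0$ and an estimator $\bar\theta_1$ such that, uniformly over $\Theta$ and over $\lfloor\epsilon N\rfloor$-contaminated samples,*

$$E|\bar\theta_1-\theta_1|\le C\,\frac{\sqrt{\log\log N}}{\log N}.$$

*If $d=1$ and $f_*$ is the spectrum of a random walk, no estimator has error $o_p(1/\log N)$ uniformly over the same class.*

## 3. Applications

### 3.1. Application to Time Series Models

Sums of stationary invertible ARMA processes and white noise satisfy **(C2)** with $\alpha=0$. Adding a random walk gives **(C4)** with $f_*=\{4\sin^2(\lambda/2)\}^{-1}$ and $\alpha=1$, and taking $q=2$ also removes an unknown drift. All three propositions apply to such models whenever the parametrization satisfies **(C1)** and **(C3)**. An example is the random walk plus ARMA model that Guerrier and Molinari (2016a) fit to saving rates.

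The larger filter bank is needed in general. Consider the MA(4) family

$$f_\theta=1+\theta(\cos2\lambda-2\cos3\lambda+\cos4\lambda),\qquad|\theta|\le1/5 .$$

A sum of $n$ consecutive observations has variance $v_n=n+\theta\,1\{n=3\}$. The Haar WV at a dyadic scale $\tau$ equals $(4v_\tau-v_{2\tau})/(4\tau^2)$, which does not depend on $\theta$. The Haar-based criterion thus fails for every number of scales and every weighting matrix, whereas Corollary 2.1 applies.

### 3.2. Application to Spatial Models

On $\mathbb Z^2$, the Exponential and Gaussian covariances have positive continuous spectral densities by Poisson summation, and they satisfy **(C2)**. Consider the anisotropic covariance $\exp\{-(t_1^2+2\theta t_1t_2+t_2^2)^{1/2}\}$ with $|\theta|\le1/2$. The squared gain of a tensor-product filter is even in each frequency separately, so the usual spatial WV is the same at $\theta$ and $-\theta$. However, the covariance at lag $(1,1)$ has a non-zero derivative in $\theta$. Hence **(C3)** holds and our estimator is efficient.

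## 4. Conclusion

For Gaussian fields, an estimator built from robust filter variances loses nothing to first order, either on clean data or against replacement outliers. The results have the following limits.

- Gaussianity is assumed, as in Corollary 2.1 of Guerrier and Molinari (2016a). Their general propositions allow other laws under high-level conditions.
- The number of moments may grow arbitrarily slowly, but we give no explicit rate $\bar J_N$ and make no finite-sample claims.
- The estimator $\bar\theta_1$ is not of the form (2.1) and is not claimed to be fast.
- Proposition 2.3 leaves a gap of $\sqrt{\log\log N}$ for the random walk and does not treat $\alpha=d/2$.

## References

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40, 2009.

L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

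D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

A. R. Gallant and G. Tauchen. Which moments to match? *Econometric Theory*, 12:657–681, 1996.

J. Gillberg and F. Gustafsson. Minimax-optimal robust identification of continuous-time systems: handling narrow-band disturbances in the frequency domain. arXiv:2609.23835, 2026.

R. M. Gray, D. L. Neuhoff, and P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Annals of Probability*, 3:315–328, 1975.

S. Guerrier and R. Molinari. Fast and robust parametric estimation for time series and spatial models. arXiv:1607.05861, 2016a.

S. Guerrier and R. Molinari. Wavelet variance for random fields: an M-estimation framework. arXiv:1607.05858, 2016b.

S. Guerrier, R. Molinari, M.-P. Victoria-Feser, and H. Xu. Robust two-step wavelet-based inference for time series models. *Journal of the American Statistical Association*, 117, 2022. arXiv:2001.04214.

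S. Guerrier, J. Skaloud, Y. Stebler, and M.-P. Victoria-Feser. Wavelet-variance-based estimation for composite stochastic processes. *Journal of the American Statistical Association*, 108:1021–1030, 2013.

Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 150, 2022.

P. J. Huber. Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10:269–278, 1968.

O. Kouamo, C. Lévy-Leduc, and E. Moulines. Central limit theorem for the robust log-regression wavelet estimation of the memory parameter in the Gaussian semi-parametric context. arXiv:1011.4370, 2010.

H. Künsch. Infinitesimal robustness for autoregressive processes. *Annals of Statistics*, 12:843–863, 1984.

R. D. Martin and V. J. Yohai. Influence functionals for time series. *Annals of Statistics*, 14:781–818, 1986.

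N. Muler, D. Peña, and V. J. Yohai. Robust estimation for ARMA models. *Annals of Statistics*, 37:816–840, 2009.

R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33:659–680, 1962.

H. Rieder. Estimates derived from robust tests. *Annals of Statistics*, 8:106–115, 1980.

T. D. H. van Nuland. Noncompact uniform universal approximation. *Neural Networks*, 173:106181, 2024.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

## Appendix A: Related work

The GMWM is due to Guerrier et al. (2013), and the M-estimation framework for the WV of random fields to Guerrier and Molinari (2016b). Kouamo et al. (2010) study robust wavelet estimators of a memory parameter, and Muler et al. (2009) give robust estimators for ARMA models. That a moment estimator becomes efficient when its moments span the score is a familiar principle (Gallant and Tauchen, 1996).

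The criterion in Proposition 2.2 comes from Huber (1968). Rieder (1980) solved its shrinking-neighbourhood version for independent observations. For dependent data, Künsch (1984) found optimal bounded-influence estimators of autoregressions under contamination of the marginals. Martin and Yohai (1986) introduced influence functionals for replacement outliers. Gillberg and Gustafsson (2026) solve an optimal influence curve problem for outliers in the frequency domain.

Several devices in the proofs are borrowed. Lemma B.4 adapts the approximation theorem of van Nuland (2024) to even functions and a countable dictionary, and combines it with McShane's extension formula. The reduction to a hardest direction follows the approach of Donoho (1994). The Hermite argument in Lemma B.1 is known (see Guo and Zhang, 2022), and the spectral coupling in Lemma B.2 goes back to Gray et al. (1975). Inequality (B.7) is a form of IMS localization. Section B.7 uses the Calderón–Zygmund decomposition and the Lévy–Ciesielski construction.

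## Appendix B: Asymptotic Properties and Lower Bounds

Unless stated otherwise, $f$, $g$, $\alpha$, $\sigma$, $\gamma$ and $R_i$ are taken at $\theta_0$. We write $\Gamma(w)$ for the Toeplitz form $h\mapsto\int|\hat h|^2w$. For even $w\in L^2$, $\dot E_wH$ is the derivative at $\tau=0$ of the mean of $H(X)$ under the covariance $\Gamma(f)+\tau\Gamma(wf)$. Thus $u\cdot\gamma(\psi)=\dot E_v\psi$ for $v=u\cdot\nabla\log f$.

The number of non-zero entries of $y$ is $|y|_0$, and $\operatorname{Lip}F=\max_t\operatorname{osc}_tF$.

We use four published results.

- **(F1)** (Chatterjee, 2009.) Let $\xi$ be a standard Gaussian vector and $F\in C^2$. The total variation distance from $F(\xi)$ to the normal law with the same mean and variance is at most $2\sqrt5\,(E|\nabla F|^4\,E\|\nabla^2F\|_{op}^4)^{1/4}/\operatorname{Var}F$.
- **(F2)** (Ranga Rao, 1962.) Weak convergence to an absolutely continuous probability on $\mathbb R^n$ is uniform over convex Borel sets.
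- **(F3)** (Devroye et al., 2018.) The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F$.
- **(F4)** (Kantorovich–Rubinstein; Villani, 2003, Theorem 1.14.) For a bounded continuous metric on a Polish space, the least expected distance over couplings of two laws equals the largest difference between their integrals of a 1-Lipschitz function.

Apply (F4) to the metrics $\sum_t\min(1,n|x_t-x_t'|)$ and let $n\uparrow\infty$. Since the set of couplings is compact, the same identity holds for the Hamming distance $|x-x'|_0$, with continuous test functions. Minimizing these metrics over shifts in $\mathcal P$ gives the identity for $\min_{P\in\mathcal P}|x-x'-P|_0$, with continuous invariant test functions.

### B.1. Preliminary Bounds

Let $\Lambda$ be a cube of side $L$ with $m=L^d$ sites, and let $\Pi$ be the orthogonal projection of $\mathbb R^\Lambda$ onto $\mathcal P$. The normalized Gram matrix of the monomials in $t/L$ has a positive definite limit, so $|\Pi_{st}|\le C/m$. Hence there is $c_0=c_0(d,q)\in(0,1)$ such that

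$$|y|_0\le c_0m\quad\Longrightarrow\quad|y|_\infty\le2|y-\Pi y|_\infty\ \text{ and }\ |y|\le2|y-\Pi y|.\tag{B.1}$$

Put $f_\rho=g\max(|\lambda|,\rho)^{-2\alpha}\le f$. For $\rho\ge1/L$,

$$f_\rho(\lambda)/f_\rho(\lambda+\zeta/L)\le C(1+|\zeta|)^{2\alpha}.\tag{B.2}$$

As $L\to\infty$ and $\rho L\to\infty$, this ratio tends to one uniformly in $\lambda$ and in bounded $\zeta$. Finally, let $\omega\in C_c^\infty(\mathbb R^d)$ and $\omega_L(t)=\omega(t/L)$. Summation by parts gives $|\hat\omega_L(\xi)|\le C_nm(1+L|\xi|)^{-n}$ for every $n$.

**Lemma B.1.** *Let $H$ be an invariant square-integrable function on $\mathbb R^\Lambda$, and let $w\in L^2$ be even. Then $\dot E_wH=E[HS_w]$ for a centred quadratic form $S_w$, and*

$$\sigma(H)\le C\sqrt m\,\operatorname{sd}H,\qquad\|\Gamma(wf)\|_{HS}+\|S_w\|_4\le C\sqrt m\,\|w\|.$$

*The Hilbert–Schmidt norm is taken on the filters supported in $\Lambda$, with inner product $\Gamma(f)$.*

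*The same bounds hold, without invariance and uniformly in $\rho\ge1/L$, for the centred stationary field with spectrum $f_\rho$. For that field the first constant is $1+o(1)$ as $L,\rho L\to\infty$.*

*Proof.* Take $\Lambda=\{1,\dots,L\}^d$. Let $(h^a)$ be a $\Gamma(f)$-orthonormal basis of the filters on $\Lambda$, and set $\mathsf K=f\sum_a|\hat h^a|^2$. Suppose that $y$ is finitely supported and that $y_t-e^{it\cdot\lambda}$ coincides on $\Lambda$ with a polynomial of degree less than $q$. Then $\hat h(\lambda)=h\cdot y$, and the Cauchy–Schwarz inequality gives

$$\mathsf K(\lambda)\le f(\lambda)\int|\hat y|^2/f .$$

The same holds for $f_\rho$, with all arrays in place of filters and with $q=0$.

Let $\omega=1$ on $[0,1]^d$ and $y_t=\omega_L(t)e^{it\cdot\lambda}$. For $f_\rho$, (B.2) gives $\mathsf K\le Cm$, and also $\mathsf K\le m(\int\omega^2+o(1))$ as $L,\rho L\to\infty$. Here $\int\omega^2$ can be taken arbitrarily close to one.

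For $f$ and $|\lambda|\ge1/L$ the bound $Cm$ still holds, because $f\ge f_{1/L}$ with equality at $\lambda$. For $|\lambda|<1/L$, first subtract from $e^{it\cdot\lambda}$ its Taylor polynomial of degree $q-1$. Then $y_t$ is $(L|\lambda|)^q$ times a function of $t/L$ that is bounded in $C_c^\infty$. Hence $\mathsf K(\lambda)\le Cm(L|\lambda|)^{2q-2\alpha}\le Cm$.

Put $\mathsf K^*=\sup\mathsf K$. Bessel's inequality gives $\|\Gamma(wf)\|_{HS}^2\le\int w^2\mathsf K\le\mathsf K^*\|w\|^2$. The Gaussian score satisfies $\|S_w\|_2^2=\frac12\|\Gamma(wf)\|_{HS}^2$ and $\|S_w\|_4\le3\|S_w\|_2$.

The vectors $(h^a\cdot X_{t+\cdot})_a$ are standard Gaussian, and their cross-covariances satisfy $[C_{st}]\le\mathsf K^*\mathrm{Id}$. The block matrix

$$[(\mathsf K^*\delta_{st}\mathrm{Id}-C_{st})\otimes C_{st}^{\otimes(n-1)}]$$

is a principal submatrix of a Kronecker product of non-negative definite matrices. Therefore $[C_{st}^{\otimes n}]\le\mathsf K^*\mathrm{Id}$ for all $n\ge1$. Expanding $H$ in Hermite polynomials yields $\sigma^2(H)\le\mathsf K^*\operatorname{Var}H$. $\square$

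**Lemma B.2.** *Let $f_1,f_2$ be spectra with $2c\le f_1,f_2\le C|\lambda|^{-2q}$ for some $c>0$. Clean samples with these spectra can be coupled so that $P(X_t\ne X_t')\le C_c\|\sqrt{f_1}-\sqrt{f_2}\|$ for every $t$. Consequently,*

$$|\dot E_w\psi|\le Cb(\psi)\|w\sqrt f\|\qquad(\psi\in\Psi).$$

*Proof.* Build fields with spectra $f_1-c$ and $f_2-c$ from the same spectral white noise. Modulo $\mathcal P$, they differ by a stationary field with standard deviation at most $\sqrt2\|\sqrt{f_1}-\sqrt{f_2}\|$. Conditionally on these fields, add $\mathcal N(0,c)$ noise to each, using an independent maximal coupling at each site. This proves the first claim.

The means of $\psi$ then differ by at most $\sum_t\operatorname{osc}_t\psi\cdot P(X_t\neq X_t')$. Differentiating proves the second claim for bounded $w$. Truncation and Lemma B.1 give the general case. $\square$

**Lemma B.3.** *There is $J_0$ such that, for $J\ge J_0$, the map $\boldsymbol\nu$ is one-to-one and $D$ has rank $p$ on $\Theta$. The functions $|\hat h_j|^2f$ span a dense subspace of the even functions in $L^2$.*

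*Proof.* Suppose that $w$ is even, that $|\lambda|^{2q}w$ is integrable and that $\int|\hat h_j|^2w=0$ for all $j$. Use $h_1$ and its sum with a translate. This gives $\int\cos(t\cdot\lambda)|\hat h_1|^2w=0$ for all $t$, so $w=0$ almost everywhere. The density claim follows. By **(C3)**, so does the injectivity of the infinite vector $(\nu_j^2)$ and of its derivative.

Each $\theta$ therefore has a neighbourhood $O$ on which finitely many $\nu_j^2$ form an injective immersion. Cover $\Theta$ by finitely many such neighbourhoods. The part of $\Theta^2$ outside the sets $O\times O$ is compact. It is thus covered by finitely many of the open sets $\{\nu_j(\theta)\ne\nu_j(\theta')\}$. $\square$

### B.2. Approximation by Robust Wavelet Moments

Let $\mathcal R\subset\Psi$ be the linear span of the constants and all $\varphi_{j,\theta_0}$.

**Lemma B.4.** *Let $G\in\Psi$ depend only on the sites in $\Lambda$, with $|G|\le M$. Let $\mathcal G=-\mathcal G=\mathcal G+\mathcal P$ be a non-empty closed set that is compact modulo $\mathcal P$. Suppose that, for some $l_t\ge0$,*

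$$|G(x)-G(x')|\le\sum_tl_t1\{x_t\ne x_t'\}\qquad(x,x'\in\mathcal G).$$

*Then there are $\psi_n\in\mathcal R$, depending only on the sites in $\Lambda$, such that*

$$\limsup b(\psi_n)\le\sum_tl_t,\qquad\limsup\|\psi_n-G\|_2\le2MP(X\notin\mathcal G)^{1/2}.$$

*Proof.* Let $\mathcal A$ be the uniformly closed span of the functions $\exp(-x^T\Sigma x)$, where $\Sigma\ge0$ and the range of $\Sigma$ is spanned by rational filters on $\Lambda$. This is an algebra containing the constants, so it is closed under minima.

*Step 1: $\mathcal A$ lies in the uniform closure of $\mathcal R$.* Put $\mu(s)=E\chi(sZ)$. The vectors $h_j/(c_j\nu_j)$ lying in the range of $\Sigma$ are dense in that range. Hence $\mathcal N(0,\Sigma)$ is a weak limit of finitely supported probabilities on these vectors. Since

$$1-\chi(h\cdot x)=\int_0^11\{|h\cdot x|\le s\}\chi'(s)\,ds,$$

(F2) shows that $\mu(\sqrt{x^T\Sigma x})$ is a uniform limit of elements of $\mathcal R$ depending only on $\Lambda$.

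It remains to show that the dilates of $1-\mu$ span a dense subspace of $C_0[0,\infty)$. Let a finite signed measure annihilate all of them. Sending the dilation to infinity shows that it has no atom at zero. Differentiating shows that it annihilates all dilates of $s\mu'(s)$, a positive function bounded by $C\min(s,1/s)$. In the variable $\log s$, the Fourier transform of this function is analytic in a strip and so has isolated zeros. The Fourier transform of the measure is continuous and must therefore vanish. Thus the measure is zero.

*Step 2: extension.* Define

$$G_n(x)=M\wedge\inf_{x'\in\mathcal G}\Big\{G(x')+\sum_t\min(l_t,n|x_t-x_t'|)\Big\}.$$

Then $|G_n|\le M$ and $\operatorname{osc}_tG_n\le l_t$. Moreover, $G_n$ is the minimum over $S\subset\Lambda$ of the functions

$$M\wedge\Big[\sum_{t\notin S}l_t+\inf_{x'\in\mathcal G}\{G(x')+n|x_S-x_S'|_1\}\Big].$$

Each of these is an even continuous function on $\mathbb R^S/\mathcal P$ that equals $M$ outside a compact set. The dual of this quotient consists of the filters on $S$ and has a rational basis. By the Stone–Weierstrass theorem each such function lies in $\mathcal A$, and hence so does $G_n$.

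On $\mathcal G$ the sequence $G_n$ increases and is at most $G$. Suppose that its limit at some $x\in\mathcal G$ is below $G(x)-\delta$. Along a subsequence there are then a fixed $S$ and points $x^n\in\mathcal G$ with

$$x^n_S\to x_S,\qquad G(x^n)+\sum_{t\notin S}l_t\le G(x)-\delta .$$

We may assume that $x^n$ converges modulo $\mathcal P$. The restrictions of $\mathcal P$ to $S$ form a closed subspace, so the limit has a representative $x'\in\mathcal G$ with $x_S'=x_S$. This contradicts the hypothesis on $G$. Thus $G_n\to G$ on $\mathcal G$.

Finally, choose $\psi_n\in\mathcal R$ with $\sup|\psi_n-G_n|\le1/n$, and note that $b(\psi_n-G_n)\le2m/n$. $\square$

**Lemma B.5.** *The value (2.2) is finite and does not change if $\Psi$ is replaced by $\mathcal R$. There is $u\in\mathbb R^p$ with $u_i=R_i(\theta_0;z,r)$ such that, for $v=u\cdot\nabla\log f$ and every $G$ as in Lemma B.4,*

$$\dot E_vG\le z\sigma(G)+r\sum_tl_t+C\sqrt m\,MP(X\notin\mathcal G)^{1/2}.\tag{B.3}$$

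*In particular, $\dot E_v\psi\le z\sigma(\psi)+rb(\psi)$ for all $\psi\in\Psi$.*

*Proof.* We have $\gamma(\varphi_j)=\nabla\nu_j^2$. By Lemma B.3,

$$\mathsf n(y)=\inf\{z\sigma(\psi)+rb(\psi):\psi\in\mathcal R,\ \gamma(\psi)=y\}$$

is therefore a finite seminorm on $\mathbb R^p$. The Hahn–Banach theorem gives $u$ with $u\cdot y\le\mathsf n(y)$ and $u_i=\mathsf n(\mathbf e_i)$. Thus $\dot E_v\le z\sigma+rb$ on $\mathcal R$.

Applying this to the functions of Lemma B.4, and using Lemma B.1, gives (B.3). Taking $l_t=\operatorname{osc}_t\psi$ and letting $\mathcal G$ exhaust the space gives the inequality on $\Psi$. It follows that $u_i\le R_i\le\mathsf n(\mathbf e_i)=u_i$. $\square$

The map $r\mapsto R_i(\theta_0;1-r,r)$ is a finite-valued infimum of affine functions. It is concave and upper semicontinuous, and hence continuous on $[0,1]$.

### B.3. RGMWM Asymptotic Normality

*Proof of Proposition 2.1.* First fix $J\ge J_0$. Let $\theta_N\to\theta_0$ and, passing to a subsequence, let $r_N\to r$.

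The cross-spectra of the clean coefficients are uniformly bounded because $\alpha\le q$. Their correlation sequences are thus continuous in $\theta$ as elements of $\ell^2$. Since $\chi$ is even, each covariance between two translates of the $\varphi_j$ is a squared correlation times a bounded continuous factor. Hence $V$ is continuous, and the covariance matrix of $N_J^{-1/2}\sum_t\varphi_{\theta_N}(X_{t+\cdot})$ tends to $V(\theta_0)$.

As a function of a standard Gaussian vector, any linear combination of these sums has gradient $O(1)$ and Hessian $O(N^{-1/2})$ in operator norm. By (F1), the vector converges in law to $\mathcal N(0,V(\theta_0))$. Combinations with zero limiting variance tend to zero directly.

Now consider the function

$$\nu\mapsto N_J^{-1}\sum_t\chi\big(W_{j,t}/(c_j\nu)\big)-a_j .$$

It is non-increasing, and its second derivative near $\nu_j$ is bounded uniformly in the data. Contamination alters only $O(k_N)$ of its terms. At $\nu_j(\theta_N)$ its value is therefore $O_p(\eta_N)$ and its derivative is $-a_j'/\nu_j+o_p(1)$. Taylor's formula gives

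$$\hat{\boldsymbol\nu}-\boldsymbol\nu(\theta_N)=N_J^{-1}\sum_{t\in\mathcal K_J}\varphi_{\theta_N}(Y_{t+\cdot})+o_p(\eta_N)=O_p(\eta_N).$$

By Lemma B.3 and compactness, $\tilde\theta$ is consistent.

The map $\theta\mapsto\varphi_\theta$ is continuous in the supremum norm, so the objective in (2.3) is jointly continuous. It is also coercive and strictly convex in $\beta$, and $D$ has full rank. Hence $B_J$ and the optimal value $R_{J,i}$ are continuous in $(\theta,r)$.

The matrix $\Omega$ in (2.4) is positive definite. Since $BD=\mathrm{Id}$, it satisfies $D^T\Omega=B$ and $D^T\Omega D=\mathrm{Id}$. Thus $\hat\theta$ is consistent, and its first-order condition yields

$$\hat\theta-\theta_N=N_J^{-1}\sum_{t\in\mathcal K_J}B_J(\theta_N,r_N)\varphi_{\theta_N}(Y_{t+\cdot})+o_p(\eta_N).\tag{B.4}$$

Let $N^{-1/2}Z_N$ be the same average with $X$ in place of $Y$. Changing one site at a time shows that the $i$th coordinates of the two averages differ by at most $k_Nb_{N,i}/N_J$.

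We now let $J$ grow. For fixed $J$, the following three quantities tend to zero:

- the expectation of $1\wedge(|\text{remainder in (B.4)}|/\eta_N)$;
- the Lévy–Prokhorov distance between the law of $Z_N$ and $\mathcal N(0,\Sigma_N)$;
- the number $(N/N_J-1)\max_ib_{N,i}$.

The argument applies to any sequence converging to any interior point. The convergence is therefore uniform over contaminations and over parameters at distance at least $1/J$ from $\Theta^c$. Choose $\bar J_N\to\infty$ so slowly that the maximum of these suprema over $J_0\le J\le\bar J_N$ still tends to zero. This proves the expansion.

Finally, $R_{J,i}$ is non-increasing in $J$, and $R_{J,i}(\theta_0,r)\downarrow R_i(\theta_0;1-r,r)$ by Lemma B.5. Along any subsequence with $r_N\to r$,

$$\limsup R_{J_N,i}(\theta_N,r_N)\le\inf_JR_{J,i}(\theta_0,r)=\lim e_{N,i}/\eta_N .$$

This proves (2.5). $\square$

### B.4. Lower Bound with at Most Root-N Outliers

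Suppose that Proposition 2.2 fails. Along a subsequence, $\varrho_N\le e_{N,i}-\delta_0\eta_N$ for some $\delta_0>0$, and $k_N/\sqrt N\to r\in[0,\infty]$.

Consider parameters $\theta_\pm$ that are symmetric about $\theta_0$, lie within $O(\eta_N)$ of it, and satisfy $\theta_{+,i}-\theta_{0,i}>\varrho_N$. The test $1\{\check\theta_N\ge\theta_{0,i}\}$ between them then satisfies, under all contaminations,

$$\limsup\,(\text{sum of the two error probabilities})\le2\Phi(-z).\tag{B.5}$$

We contradict (B.5) here for $r<\infty$, and in Section B.5 for $r=\infty$.

Let $r<\infty$, and take $u,v$ from Lemma B.5 for the pair $(z,r)$. We can use $\theta_\pm=\theta_0\pm su/\sqrt N$ for some $s\in(0,1)$. The plan is to write the field as a function of independent blocks and to contaminate those blocks.

Fix $\delta>0$ and a continuous even function $v_1$, vanishing near the origin, with $\|v-v_1\|\le\delta$. Put $\Delta=\Gamma(v_1f)$. For a cube $\Lambda$ of side $L$, let $\ell=\lfloor L/\log L\rfloor$ and $\rho=1/(d\ell)$. Let $Q$ be the law $\mathcal N(0,\Gamma(f_\rho))$ on $\mathbb R^\Lambda$, and let $S$ be its score in the covariance direction $\Delta$. Below, constants multiplying $\delta$ do not depend on $\delta$ or $v_1$.

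**Lemma B.6.** *For all large $L$ and all bounded continuous $F$ on $\mathbb R^\Lambda$,*

$$E_Q[FS]\le(z+C\delta)\sqrt m\,\operatorname{sd}_QF+(1+\delta)\,rm\operatorname{Lip}F .$$

*Proof.* Since $S$ is even and centred, we may take $F$ even and centred, with $\operatorname{sd}_QF=1$. Truncating $F$ at $\pm\log L$ increases neither $\operatorname{sd}_QF$ nor $\operatorname{Lip}F$. It changes $E_Q[FS]$ by at most $\|S\|_4\,Q(|F|>\log L)^{1/4}=o(\sqrt m)$. We therefore assume $|F|\le\log L$ and $\operatorname{sd}_QF\le1$. All remainders as $L\to\infty$ will be uniform in $F$.

If $\alpha=0$, let $T=1$. Otherwise let $\pi$ be a probability vector proportional to $\omega(t/\ell)$, where $0\le\omega\in C_c^\infty((0,1)^d)$ is non-zero, and put $T=(1-|\hat\pi|^2)^q$. We also write $T$ for the corresponding convolution. Then

$$0\le T\le\min\{1,(|\lambda|/\rho)^{2q}\},\qquad1-T\le q|\hat\pi|^2 .$$

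In both cases $T^2f\le f_\rho$ and $\int(1-T)^2/f_\rho\le C\ell^{-d-2\alpha}$.

Fix $\kappa\in(0,1)$ with $(1-\kappa^2)\|v\|\le\delta$. Let $W$ be an independent stationary Gaussian field with spectrum $f_\rho-\kappa^2T^2f\ge(1-\kappa^2)f_\rho$, and set

$$G(x)=EF(\kappa Tx+W).$$

The field $\kappa TX+W$ has spectrum $f_\rho$. Conditional Jensen's inequality and Lemma B.1 give $\sigma(G)\le(1+o(1))\sqrt m$.

The difference $\dot E_vG-E_Q[FS]$ is the derivative of $E_QF$ in the spectral direction $wf_\rho$, where $w=(\kappa^2T^2v-v_1)f/f_\rho$. By dominated convergence, $\|w\|\to\|\kappa^2v-v_1\|\le2\delta$. Hence $|\dot E_vG-E_Q[FS]|\le C\delta\sqrt m$. It remains to prove

$$\dot E_vG\le z\sigma(G)+(1+o(1))\,rm\operatorname{Lip}F+o(\sqrt m).\tag{B.6}$$

*Case $\alpha>0$.* Here $G\in\Psi$, and it depends on a cube with $m'=(1+o(1))m$ sites. On that cube, $X_t-(\Pi X)_t$ is the output of a filter with $|\hat h|\le C\min\{1,(L|\lambda|)^q\}$. Its variance is thus at most $CL^{(2\alpha-d)_+}\log L$. Put

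$$A=L^{(\alpha-d/2)_+}\log^2L,\qquad\mathcal G=\{|x-\Pi x|_\infty\le A\}.$$

Then $P(X\notin\mathcal G)$ decays faster than any power of $L$.

Let $x,x'\in\mathcal G$, $y=x'-x$ and $k=|y|_0$. If $k\le c_0m'$, then $|y|_1\le4kA$ by (B.1). Write $Ty=y-(1-T)y$. The first term changes $F$ by at most $k\operatorname{Lip}F$. The second shifts $W$ by a vector whose Mahalanobis norm is at most $C_\kappa|y|_1\ell^{-d/2-\alpha}$. Since $(\alpha-d/2)_+<\alpha$,

$$|G(x)-G(x')|\le k\operatorname{Lip}F+C_\kappa kA\ell^{-d/2-\alpha}\log L=k\{\operatorname{Lip}F+o(m^{-1/2})\}.$$

If $k>c_0m'$, the same final bound follows from $|G|\le\log L$. Now (B.3) gives (B.6).

*Case $\alpha=0$.* Here $f_\rho=f$, and we take $X$ stationary and centred. The function $G$ has bounded derivatives of all orders, but need not be invariant. Fix $L$ and $F$, and take a cube with $n\to\infty$ sites. Summing over the translates of $\Lambda$ inside it, put

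$$H(x)=n^{-1/2}\sum_t\{G(x_{t+\cdot})-EG\}.$$

With constants depending on $G$,

$$|\nabla H|\le C,\qquad\|\nabla^2H\|_{op}\le Cn^{-1/2},\qquad\operatorname{Lip}H\le n^{-1/2}m\operatorname{Lip}F .$$

Evenness gives $E\nabla H(X)=0$. The Gaussian Poincaré inequality then gives $E|\Pi\nabla H(X)|^2\le C/n$. Also, $|\Pi X|$ has bounded moments.

Let $\tilde H(x)$ be $H(x-\Pi x)$ truncated at $\pm\log n$, so that $\tilde H\in\Psi$. Taylor's formula and Gaussian concentration give $\|\tilde H-H\|_2\to0$. The same estimates show that

$$\mathcal G=\{|x-\Pi x|_\infty\le\log n,\ |\Pi\nabla H(x-\Pi x)|\le n^{-1/4}\}$$

has probability $1-O(n^{-1/2})$.

Let $x,x'\in\mathcal G$, $y=x'-x$ and $k=|y|_0\le\sqrt n\log^2n$. By (B.1), $|\Pi y|\le Ckn^{-1/2}\log n$. Therefore

$$|\tilde H(x)-\tilde H(x')|\le k\operatorname{Lip}H+n^{-1/4}|\Pi y|+Cn^{-1/2}|\Pi y|^2\le k\{\operatorname{Lip}H+o(n^{-1/2})\}.$$

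For larger $k$ the final bound follows from the truncation.

Apply (B.3) to $\tilde H$, and use Lemma B.1 to replace $\tilde H$ by $H$ in $\dot E_v$ and $\sigma$. Dividing by $\sqrt n$ and letting $n\to\infty$ gives $\dot E_vG\le z\sigma(G)+rm\operatorname{Lip}F$. This implies (B.6). $\square$

*Proof of Proposition 2.2 for $r<\infty$.*

*Step 1: embedding independent blocks.* Choose $\omega\in C_c^\infty((0,1)^d)$ with $\omega\ge0$, $\sup\omega<1$ and

$$\|v_1f\|^2\int_{[0,1]^d}(1-\omega^2)^2<\delta^2 .$$

For $l\in\mathbb Z^d$, let $M_l$ be multiplication by $\omega(t/L-l)$. Write $\Gamma_\rho=\Gamma(f_\rho)$. We claim that, for large $L$,

$$\sum_lM_l\Gamma_\rho M_l\le\Gamma_\rho .\tag{B.7}$$

For $\phi\in[-\pi,\pi]^d$, put $M^\phi=\sum_le^{i\phi\cdot l}M_l$. Its norm is at most $\sup\omega$. By Poisson summation, $M^\phi$ is a sum of the modulations $e^{it\cdot(\phi+2\pi n)/L}$, $n\in\mathbb Z^d$, with rapidly decreasing coefficients. Conjugating the modulation of frequency $\xi$ by $\Gamma_\rho^{1/2}$ changes it in norm by

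$$\sup_\lambda\big|\{f_\rho(\lambda)/f_\rho(\lambda+\xi)\}^{1/2}-1\big| .$$

Hence (B.2) and the limit stated after it give $\|\Gamma_\rho^{1/2}M^\phi\Gamma_\rho^{-1/2}\|_{op}\le\sup\omega+o(1)\le1$, uniformly in $\phi$. Averaging $(M^\phi)^*\Gamma_\rho M^\phi\le\Gamma_\rho$ over $\phi$ proves (B.7).

From now on, $l$ ranges over the $n\sim N/m$ full blocks in $\mathcal K$. The Fourier coefficients of $v_1f$ are square-summable, so on $\mathcal K\times\mathcal K$ we have

$$\lim_{L\to\infty}\lim_{N\to\infty}N^{-1}\Big\|\Delta-\sum_lM_l\Delta M_l\Big\|_F^2=\|v_1f\|^2\int_{[0,1]^d}(1-\omega^2)^2 .$$

Fix $L$ so large that the inner limit is below $\delta^2$ and that both (B.7) and Lemma B.6 hold.

By (B.7), there is a Gaussian vector $W$ whose covariance on filters is $\Gamma(f)-\sum_lM_l\Gamma_\rho M_l$. For block values $\xi=(\xi_l)$ independent of $W$, put

$$\Xi(\xi)=\sum_lM_l\xi_l+W .$$

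Changing one entry of $\xi$ changes at most one entry of $\Xi(\xi)$.

Let the $\xi_l$ be independent with law $Q_\pm=\mathcal N(0,\Gamma_\rho\pm sN^{-1/2}\Delta)$. Then $\Xi(\xi)$ has covariance $\Gamma(f)\pm sN^{-1/2}\sum_lM_l\Delta M_l$ on filters. By **(C2)**, $f_{\theta_\pm}/f-1=\pm sN^{-1/2}(v+o(1))$ in $L^2$. Now use Lemma B.1, the bound $\Gamma(f)\ge c\,\mathrm{Id}$ and (F3). They show that, modulo $\mathcal P$, the law of $\Xi(\xi)$ is within total variation $C\delta+o(1)$ of the clean law at $\theta_\pm$.

*Step 2: contaminating the blocks.* A linear functional bounded by a sum of two seminorms splits into two functionals, each bounded by one of them (Hahn–Banach). By Lemma B.6 and the Riesz representation theorem, there is therefore a centred $S_1\in L^2(Q)$ such that

$$\|S_1\|_2\le(z+C\delta)\sqrt m,\qquad|E_Q[(S-S_1)F]|\le(1+\delta)\,rm\operatorname{Lip}F .$$

If $r=0$, then $S_1=S$, and we set $S'=S$, $Q_\pm'=Q_\pm$ and $\xi'=\xi$.

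If $r>0$, choose a bounded centred $S'$ with $\|S'\|_2\le\|S_1\|_2$ and $\|S'-S_1\|_1\le\delta r$. Set $dQ_\pm'=(1\pm sN^{-1/2}S')\,dQ$. We have $dQ_\pm/dQ=1\pm sN^{-1/2}S+O(1/N)$ in $L^2(Q)$. A function with $\operatorname{Lip}F\le1$ has total oscillation at most $m$. Thus (F4) couples $Q_\pm$ and $Q_\pm'$ with expected Hamming distance at most

$$s(1+2\delta)\,rmN^{-1/2}+O(1/N).$$

Use this coupling independently on each block to obtain $\xi'$. Then $|\xi-\xi'|_0$ has mean at most $s(1+2\delta)r\sqrt N+O(1)$ and variance $O(\sqrt N)$. If $s(1+2\delta)<1$, it is at most $k_N$ with probability tending to one.

*Step 3: testing.* Couple a clean sample $X$ at $\theta_\pm$ maximally with $\Xi(\xi)$, modulo $\mathcal P$. If they agree and $|\xi-\xi'|_0\le k_N$, set $Y=X+\Xi(\xi')-\Xi(\xi)$. Otherwise set $Y=X$. Finally, subtract $\Pi Y$ from both $X$ and $Y$.

The result is a $k_N$-contaminated sample whose law is within $C\delta+o(1)$ of that of $(\mathrm{Id}-\Pi)\Xi(\xi')$. The latter is obtained from $\xi'$ by the same randomization under both signs.

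Expand the log-likelihood ratio of $(Q_+')^n$ to $(Q_-')^n$ and apply the central limit theorem. Under the two laws it converges to $\mathcal N(\pm2\tau^2,4\tau^2)$, where $\tau=s\|S'\|_2/\sqrt m$. By the Neyman–Pearson lemma, the error probabilities of any test based on $Y$ sum to at least

$$2\Phi(-s(z+C\delta))-C\delta-o(1).$$

Since $s<1$, this contradicts (B.5) for small $\delta$. $\square$

### B.5. Lower Bound with More Outliers

*Proof of Proposition 2.2 for $r=\infty$.* Take $u,v$ from Lemma B.5 for the pair $(0,1)$. If $u_i=0$, then $\varrho_N<0$ eventually. The two probabilities in the proposition then sum to at least one, which is a contradiction. Otherwise we can use $\theta_\pm=\theta_0\pm su\,k_N/N$ for some $s\in(0,1)$.

For every $\delta>0$ there is a bounded even $v_1$ such that

$$\|(v-v_1)\sqrt f\|\le\delta,\qquad\big\|\sqrt{f_{\theta_0+\tau u}}-\sqrt{(1+\tau v_1)f}\big\|\le(\delta+o(1))|\tau|\quad(\tau\to0).\tag{B.8}$$

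If $\alpha<d/2$, truncate $v$ and use dominated convergence. Under **(C4)**, $v$ is bounded and we take $v_1=v$. The two spectra then differ by $o(\tau)$ uniformly, and both are bounded below.

Let $F$ be a continuous invariant function on $\mathbb R^{\mathcal K}$ with $\operatorname{Lip}F\le1$. Its even part lies in $\Psi$, has $b\le N$ and has the same means as $F$. Lemmas B.5 and B.2 give $|\dot E_{v_1}F|\le(1+C\delta)N$.

Fix $\kappa\in(0,1)$. For small $|\tau|$, the spectrum $(1+\tau v_1)f-\kappa^2f$ is non-negative. Let $W$ be a Gaussian field with this spectrum, and put $\tilde F(x)=EF(\kappa x+W)$. Then $\tilde F$ is continuous and invariant, $\operatorname{Lip}\tilde F\le1$, and

$$\frac d{d\tau}E_{(1+\tau v_1)f}F=\kappa^{-2}\dot E_{v_1}\tilde F .$$

Integrate in $\tau$, and use (B.8) and Lemma B.2 at the endpoints. Since $\delta$ and $1-\kappa$ are arbitrary, we obtain $|E_{\theta_+}F-E_{\theta_-}F|\le(2s+o(1))k_N$, uniformly in $F$. By (F4), there are clean samples $X_\pm$ at $\theta_\pm$ with

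$$E|X_+-X_-|_0\le(2s+o(1))k_N .\tag{B.9}$$

We next show that this distance concentrates. Choose $\psi\in\mathcal R$ with $\gamma(\psi)=\mathbf e_i$ and $b(\psi)\le(1+\delta)u_i$. The sum of its translates has variance $O(N)=o(k_N^2)$ under both parameters. Hence

$$b(\psi)\,|X_+-X_-|_0\ge\sum_t\{\psi(X_{+,t+\cdot})-\psi(X_{-,t+\cdot})\}=(2su_i+o_p(1))k_N .$$

Thus $|X_+-X_-|_0/k_N\ge2s-o_p(1)$. Together with (B.9), this forces $|X_+-X_-|_0/k_N\to2s<2$ in probability.

With probability tending to one, a single vector $Y$ is therefore within $k_N$ replacements of both samples. The error probabilities of any test then sum to at least $1-o(1)$, which contradicts (B.5). $\square$

### B.6. RGMWM Efficiency

*Proof of Corollary 2.1.* Gaussian integration by parts shows that the second Hermite component of $\varphi_j$ is $(h_j\cdot x)^2-\nu_j^2$. For $\psi=\sum_j\beta_j\varphi_j$, put $P_\beta=\sum_j\beta_j|\hat h_j|^2$. Then $\sigma^2(\psi)\ge2\|P_\beta f\|^2$ and $\dot E_w\psi=\int P_\beta fw$. Hence

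$$|\dot E_w\psi|\le\sigma(\psi)\|w\|/\sqrt2 .\tag{B.10}$$

It follows that $\sigma^2(\psi)\ge\gamma(\psi)^TI^{-1}\gamma(\psi)$. This argument applies at every $\theta$, so $\Sigma_N\ge I(\theta_N)^{-1}$.

Conversely, by Lemma B.3, $P_\beta f$ can approximate $\frac12\mathbf e_i^TI^{-1}\nabla\log f$ in $L^2$. Then $\gamma(\psi)\to\mathbf e_i$ and $2\|P_\beta f\|^2\to(I^{-1})_{ii}$. With the filters fixed and the tuning constants tending to infinity, each $\varphi_j$ converges in $L^2$ to its second Hermite component. Lemma B.1 and the continuity of the seminorm $\mathsf n$ now give

$$R_i(\theta_0;z,0)=z\,(I^{-1})_{ii}^{1/2}.$$

Let $k_N=o(\sqrt N)$. Then (2.5) and $\Sigma_N\ge I(\theta_N)^{-1}$ force $\Sigma_N\to I(\theta_0)^{-1}$ and $b_{N,i}k_N/\sqrt N\to0$. This proves the first claim.

For the second claim, suppose that $k_N\ge r\sqrt N$ along a subsequence, with $r>0$. If an estimator had the stated limit, Section B.4 would give $R_i(\theta_0;z,r)\le R_i(\theta_0;z,0)$. There would then be $\psi_n\in\mathcal R$ with $\gamma(\psi_n)=\mathbf e_i$, $\sigma(\psi_n)$ bounded and $b(\psi_n)\to0$. For bounded even $w$ vanishing near the origin, Lemma B.2 and (B.10) give

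$$1\le Cb(\psi_n)\|w\sqrt f\|+\sigma(\psi_n)\|\partial_i\log f-w\| .$$

Letting $n\to\infty$ and then $w\to\partial_i\log f$ in $L^2$ yields a contradiction. $\square$

### B.7. A Fixed Fraction of Outliers

*Proof of Proposition 2.3(i).* If $\gamma(\psi)=\mathbf e_i$, Lemma B.2 gives $1\le Cb(\psi)\|\sqrt f\,\partial_i\log f\|$. This norm is finite, so $R_i(\theta_0;0,1)>0$.

For small fixed $\tau\neq0$, the same lemma couples samples at $\theta_0$ and $\theta_0+\tau\mathbf e_i$ with expected Hamming distance at most $\epsilon N/4$. With probability at least $3/4$, one sample can be contaminated to equal the other. No estimator can then be consistent at both points. $\square$

*Proof of Proposition 2.3(ii).* We construct a statistic that collects information from every dyadic scale, while each cluster of outliers mainly affects the scales near its own size. Put $\mathsf h=\alpha-d/2>0$. Constants in this proof are uniform over $\Theta$.

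*Step 1: a multiscale statistic.* Fix a non-zero $\omega\in C_c^\infty((0,1)^d)$. For $\ell=2^j$, let $h^{(j)}$ be the $q$th difference, in the first coordinate, of $\ell^{q-d}\omega(t/\ell)$. For $j\ge j_0$, with $j_0$ fixed and large, this is a filter supported in a cube of side $\ell$, and

$$|h^{(j)}|_\infty\le C\ell^{-d},\qquad\nu_{*j}^2:=\int|\hat h^{(j)}|^2f_*\ge c\ell^{2\mathsf h}.$$

The second bound follows by substituting $\lambda=\xi/\ell$ and using Fatou's lemma.

Let $\Lambda$ be a dyadic cube with $m$ sites. Let $n\asymp\log m$ be the number of its levels $j\ge j_0$. For a dyadic subcube $A$ of level $j\ge j_0$, let $w_A(x)$ be the output of the translate of $h^{(j)}/\nu_{*j}$ supported in $A$. Define

$$G(x)=\sum_A|A|\,\chi(w_A(x)).$$

By **(C4)**, $\operatorname{Var}_\theta w_A=\theta_1+O(2^{-2\alpha j})$, and the gradient of the remainder obeys the same bound.

At each level, the covariance matrix of the $w_A$ has bounded norm. To see this, let $y=\sum_A\beta_Ah^{(j)}_A$ be a combination of the translates. Their supports are disjoint, so

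$$|y|^2\le C\ell^{-d}|\beta|^2,\qquad\int|\hat y|^2|\lambda|^{-2q}\le C\ell^{2q-d}|\beta|^2 .$$

Since $f_\theta\le C\ell^{2\alpha}\{1+(\ell|\lambda|)^{-2q}\}$, we get $\operatorname{Var}(y\cdot X)\le C\ell^{2\mathsf h}|\beta|^2$.

Put $\mu_\vartheta=E\chi(\sqrt\vartheta Z)$, which has a positive derivative in $\vartheta>0$. For a dyadic subcube $A$ of any level $i\geq 0$, let $\Pi_A$ be the projection $\Pi$ on $A$, and define

$$\zeta_A(x,\vartheta)=\frac{|x_A-\Pi_Ax_A|}{2^{i\mathsf h}|A|^{1/2}}+\sum_{j=j_0}^i\Big|\,2^{-(i-j)d}\sum_{A'\subset A\text{ of level }j}\chi(w_{A'}(x))-\mu_\vartheta\Big| .$$

Evaluate this at $(X,\theta_1)$. The first term is a Gaussian norm. Its second moment is bounded, because $\int\min\{1,(2^i|\lambda|)^{2q}\}f_\theta\le C2^{2i\mathsf h}$. By Gaussian concentration, the $j$th summand has sub-Gaussian norm at most $C(2^{-(i-j)d/2}+2^{-2\alpha j})$. The variables $\zeta_A(X,\theta_1)$ are thus uniformly sub-Gaussian.

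With $\zeta_t=\max_{A\ni t}\zeta_A$, it follows that

$$E\zeta_t(X,\theta_1)\le C\sqrt{\log n},\qquad P\Big\{\max_t\zeta_t(X,\theta_1)>C_1\sqrt n\Big\}\le m^{-4}.\tag{B.11}$$

By definition we also have

$$|G(x)-nm\mu_\vartheta|\le m\,\zeta_\Lambda(x,\vartheta)\le\sum_t\zeta_t(x,\vartheta).\tag{B.12}$$

*Step 2: a deterministic inequality.* Let $y=x-x'$ satisfy $k=|y|_0\le c_0m/2$. Select the maximal dyadic cubes in which the proportion of non-zero entries of $y$ exceeds $c_0$. These cubes are disjoint and cover the support of $y$. Their union $\mathcal U$ has at most $k/c_0\le m/2$ sites. We claim that, for all $\vartheta,\vartheta'$,

$$|G(x)-G(x')|\le n|\mathcal U|\,|\mu_\vartheta-\mu_{\vartheta'}|+C\sum_{t\in\mathcal U}\{\zeta_t(x,\vartheta)+\zeta_t(x',\vartheta')\}.\tag{B.13}$$

Let $A$ be a selected cube of level $i$. The terms of $G$ indexed by subcubes of $A$ change in total by at most

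$$|A|\{n|\mu_\vartheta-\mu_{\vartheta'}|+\zeta_A(x,\vartheta)+\zeta_A(x',\vartheta')\}.$$

By maximality, (B.1) applies on the parent $A^+$ of $A$. It gives

$$|y_A|_1\le C|A|\,2^{i\mathsf h}\{\zeta_{A^+}(x,\vartheta)+\zeta_{A^+}(x',\vartheta')\}.$$

The contribution of $y_A$ to the term indexed by the ancestor of level $j>i$ is at most $C2^{-j\mathsf h}|y_A|_1$. These contributions form a geometric series in $j$. Terms indexed by cubes disjoint from $\mathcal U$ do not change. Summing over the selected cubes proves (B.13).

*Step 3: the constant vanishes.* Take $\vartheta=\vartheta'=\theta_{0,1}$ and $\mathcal G=\{\max_t\zeta_t\le C_1\sqrt n\}$. This set is closed, symmetric, invariant and compact modulo $\mathcal P$. On it,

$$|G(x)-G(x')|\le C\sqrt n\,|x-x'|_0 .$$

This follows from (B.13) when $|x-x'|_0\le c_0m/2$, and from (B.12) otherwise.

Apply (B.3) with $(z,r)=(0,1)$, $i=1$ and $M=nm$. By (B.11), $\dot E_vG\le Cm\sqrt n$. On the other hand, the variance expansion in Step 1 gives

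$$\dot E_vG=m\{n\,u_1\mu'_{\theta_{0,1}}+O(1)\}.$$

Letting $n\to\infty$ shows that $R_1(\theta_0;0,1)=u_1=0$. The claim about the RGMWM follows from Proposition 2.1.

*Step 4: the consistent estimator.* Take a dyadic cube $\Lambda\subset\mathcal K$ with $m\ge2^{-d}N$, and let $\epsilon=2^{-d-2}c_0$. Consider all pairs $(x,\vartheta)$ with $|x-Y_\Lambda|_0\le\epsilon N$ and $\vartheta$ in the range of $\theta_1$. Choose $(\bar x,\bar\theta_1)$ among them so that $\sum_t\zeta_t(\bar x,\bar\theta_1)$ is within one of the infimum. By continuity, a countable search gives a measurable choice.

The true pair $(X_\Lambda,\theta_1)$ is a competitor, and $|\bar x-X_\Lambda|_0\le c_0m/2$. Combining (B.12), (B.13) and $|\mathcal U|\le m/2$ gives

$$\tfrac12nm\,|\mu_{\bar\theta_1}-\mu_{\theta_1}|\le C\Big\{1+\sum_t\zeta_t(X,\theta_1)\Big\}.$$

By (B.11), $E|\bar\theta_1-\theta_1|\le C\sqrt{\log n}/n$, which is the stated rate.

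*Step 5: the random walk.* Extend the walk to length $2^a$, where $N\le2^a<2N$, and expand its increments in the orthonormal Haar basis. The coefficients are independent $\mathcal N(0,\theta_1)$. Changing one of them alters the path only on the support of its basis vector. These supports have total length $(a+1)2^a$.

Couple the coefficients maximally for two values $\theta_1$ and $\theta_1'$, keeping the other parameters fixed. The two walks then have expected Hamming distance at most $C|\theta_1-\theta_1'|N\log N$. To pass to the full model, write each spectrum as $(\theta_1-\theta_{0,1}+c)f_*$ plus a remainder, with $c>0$ small. Near $\theta_0$ the remainders are bounded below by a positive constant and differ uniformly by $O(|\theta_1-\theta_1'|)$. Couple the first components as above and the remainders by Lemma B.2. The same bound on the expected distance results.

Take $|\theta_1-\theta_1'|=c'\epsilon/\log N$ with $c'$ small. With probability at least $3/4$, one sample can be contaminated to equal the other. This excludes a uniform error of $o_p(1/\log N)$. $\square$
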